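# On the Sample Complexity of Learning Temporally Fair NOMA Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under temporal fairness constraints, optimal system utility is attained by threshold based strategies, whose thresholds must be learned from channel observations. We study how many observations are needed to learn one fixed threshold vector for $n$ users, at most $K$ of whom are active in each slot. The utility vectors are i.i.d. with an arbitrary joint density. Let $s$ be the number of observations multiplied by the smallest demand. Uniform convergence gives relative accuracy $\epsilon$ when $s=\tilde O(n/\epsilon^2)$.

We show that, after a random perturbation of the demands, $s=O(K\log n/\epsilon^2)$ ensures that no user exceeds its demand and that a fraction $1-2\epsilon$ of the total demand is served. For fixed $K$, this order is optimal. Without the perturbation, the same rule can fail at $s$ of order $n$, even for $K=2$. We then show that $s=\tilde O(\sqrt{nK}/\epsilon^2)$ suffices to serve every user to within a factor $1-\epsilon$ of its demand, using a learner that is not computationally efficient. For additive errors, we obtain the rate $\tilde O(\sqrt{K/t})$ after $t$ observations, uniformly over the number of users and the channel statistics.

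## I. Introduction

In non-orthogonal multiple access (NOMA), a base station (BS) serves a small group of users in each time-slot. Temporal fairness prescribes the fraction of slots in which each user is active. The best average utility under such constraints is achieved by a *threshold based strategy* (TBS), which adds one threshold per user to the utility of each group and activates the group with the highest score [2], [3]. The thresholds depend on channel statistics that the BS has to learn.

Shirani, Shahsavari and Erkip [1] asked how fast this can be done. They related the problem to quantile estimation and showed that, in smooth parametric models, unbiased threshold estimates converge no faster than $1/\sqrt t$. Their simulations suggest that this rate is attainable. A performance guarantee needs more: it should bound the temporal shares at finite $t$, hold for unknown statistics, and show the dependence on the number of users $n$.

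The best such guarantee that we know for general group utilities comes from the theory of market prices. Hsu et al. [4] prove a uniform convergence bound which requires $\tilde O(n/\epsilon^2)$ activations *per user* during training. With equal demands and groups of bounded size, the training period is then quadratic in $n$. Uniform convergence cannot remove the factor $n$, since the relevant VC dimension is $\Omega(n)$ [4].

In this paper, we show that the factor can nevertheless be beaten. We assume i.i.d. utility vectors with a joint density, and groups of at most $K$ users.

- Perturbing the demands in the empirical problem reduces the requirement to $O(K\log n/\epsilon^2)$ activations per user. The learned TBS exceeds no demand and serves nearly all of the total demand, although a few users may be under-served (Theorem 1). For additive errors, this gives a two-sided guarantee that does not depend on $n$ (Corollary 1).
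- A second learner meets *every* demand to within a factor $1-\epsilon$ using $\tilde O(\sqrt{nK}/\epsilon^2)$ activations per user (Theorem 2). It is not computationally efficient, and we do not know whether $\sqrt n$ is necessary.
- Every learner needs order $\log n/\epsilon^2$ activations per user in the worst case (Theorem 3). The unperturbed empirical rule can double a user's share even after order $n$ activations per user, with $K=2$ (Theorem 4).

The proofs rest on an exact description of the perturbed rule. Its output is determined by at most $n$ observations at which scores are tied. Given these, the other observations behave almost like fresh ones. Moreover, no particular set of observations is likely to be tied. This lets us apply the spread lemma of probabilistic combinatorics and reduce the search for a fair TBS to $\exp(\tilde O(\sqrt{nK}))$ candidates.

*Notation:* We write $[n]=\{1,\dots,n\}$. Inequalities between vectors are coordinatewise. For a density $p$ and a set $T$, we write $p(T)=\int_Tp$. A *$q$-random subset* contains each element independently with probability $q$. The symbols $c,C,C_0,\dots$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors.

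## II. Preliminaries

### A. System Model

We use the homogeneous model of [1], [2], with $K=N_{max}\le n$. A *virtual user* is a group of users, identified with its indicator vector. The set of virtual users and its convex hull are
$$\mathsf V=\{a\in\{0,1\}^n:\|a\|_1\le K\},\qquad \mathcal P=\{x\in[0,1]^n:\|x\|_1\le K\}.$$
The demand vector $w\in\mathcal P$ has positive entries, the smallest being $w_{\min}$.

**Definition 1 (Performance Vector).** The performance vector $R=(R_a)_{a\in\mathsf V}$ lists the utilities of the virtual users. Its entries are nonnegative and integrable, $R_0=0$, and $(R_a)_{a\ne0}$ has a joint density. Any such distribution is called a *channel law*. The observations $R^{(1)},R^{(2)},\dots$ are i.i.d. copies of $R$.

The density need not be bounded or smooth. The utility of a group need not be related to the utilities of its members.

**Definition 2 (TBS).** For $\lambda\in\mathbb R^n$, the *score* of $a$ is $R_a+\lambda\cdot a$. The TBS activates the virtual user $a(\lambda,R)$ of highest score, which is almost surely unique. Its temporal shares and utility are
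$$A(\lambda)=\mathbb E\,a(\lambda,R),\qquad U(\lambda)=\mathbb E\,R_{a(\lambda,R)}.$$

For $x\in\mathcal P$, let $U^*(x)$ be the maximum expected utility of a randomized single-slot rule with mean activation vector $x$. This function is concave and nonnegative, and $U^*(w)$ is the optimal long-term utility under the demands $w$. Since a TBS maximizes the score in every slot, $U(\lambda)=U^*(A(\lambda))$.

### B. Prior Literature

Thresholds are negatives of market-clearing prices, with users as goods and slots as buyers. Prices learned from samples were analyzed in [5], [6] and, for arbitrary valuations, in [4]. These bounds require a supply per good that is at least linear in the number of goods. Teng and Wang [7] study the learning of dual prices with heterogeneous requests.

Dimension-free results are known under additional structure. For the assignment problem, which corresponds to one active user per slot, Xu [8] obtains an exact Dirichlet law for the masses of empirically fitted cells. For smooth convex objectives, Foster et al. [9] bound the Euclidean norm of the gradient, which here is $A(\lambda)-w$. Their bounds depend logarithmically on the smoothness and the distance to the optimum. Online rules that re-solve a linear program in every slot [10] also avoid the factor $n$, but they do not produce a fixed TBS.

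Several of our tools are borrowed. Adding a random linear term to an objective is the objective perturbation method of differential privacy [11], and the associated change of variables is used in selective inference [12]. The tiling in Lemma 1 is the standard mixed subdivision [13]. The spread lemma is due to Frankston, Kahn, Narayanan and Park [14], and our use of a planted sample is in the spirit of [16].

### C. Sample Complexity

A *learner* knows $n,K,w$ and the accuracy parameters. It maps $t$ observations, possibly at random, to a vector $\hat\lambda$. Rescaling the utilities rescales the optimal thresholds, so no bound on the threshold error can hold for all channel laws. We therefore measure accuracy through the shares.

**Definition 3 ($\epsilon$-Fairness).** For $\epsilon\in(0,1)$, a vector $\lambda$ is $\epsilon$-fair if $(1-\epsilon)w\le A(\lambda)\le w$.

An $\epsilon$-fair TBS is automatically near-optimal. Indeed, $A(\lambda)=(1-\epsilon)w+\epsilon x$ for some $0\le x\le w$, so concavity gives
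$$U(\lambda)\ge(1-\epsilon)U^*(w).\tag{1}$$

We call $tw_{\min}$ the number of *activations per user*.

## III. Bounds on the Sample Complexity

### A. Learning with Perturbed Demands

**Definition 4 (Perturbed Rule).** Given $t$ observations and a density $p$ on $\mathbb R^n$, draw $b\sim p$ independently of the observations. Output a minimizer $\hat\lambda$ of
$$\sum_{k=1}^t\max_{a\in\mathsf V}\big(R^{(k)}_a+\lambda\cdot a\big)-\lambda\cdot b.\tag{2}$$
If there is no minimizer, output $0$.

A *fractional schedule* assigns a probability distribution on $\mathsf V$ to each observed slot. Its *load* is the sum of the mean activation vectors. Problem (2) is the dual of the linear program that maximizes utility over fractional schedules with load $b$. In particular, $\lambda$ minimizes (2) if and only if some fractional schedule with load $b$ uses only virtual users of highest score.

For tolerances $0<\Delta_i\le w_i$ and a parameter $L$, we use the density
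$$p(b)\propto\prod_{i=1}^n\operatorname{sech}\Big(\frac{b_i-t(w_i-\Delta_i/2)}{\sigma_i}\Big),\qquad \sigma_i=\frac{t\Delta_i}{8L}.\tag{3}$$

**Theorem 1.** *Let $\Delta=\min_i\Delta_i$, $\epsilon=\min_i\Delta_i/w_i$, $\delta\in(0,1)$ and $L=\ln(10n/\delta)$. Suppose that*
$$t\ge 10^4\,\frac{KL}{\epsilon\Delta}.$$
*For every channel law, with probability at least $1-\delta$, the perturbed rule with density (3) satisfies the following.*

*(a) There is a vector $y\ge0$ with $\max_iy_i\le n$ and $\sum_iy_i\le nK$ such that*
$$w_i-\Delta_i-\frac{y_i}{t}\le A_i(\hat\lambda)\le w_i,\qquad i\in[n].$$

*(b) If $\Delta_i=\epsilon w_i$ for all $i$ and the utilities lie in $[0,1]$, then $U(\hat\lambda)\ge U^*(w)-2\epsilon$.*

*Proof.* Appendix B.

With $\Delta_i=\epsilon w_i$, the condition reads $tw_{\min}\ge10^4KL/\epsilon^2$. Part (a) then implies
$$A(\hat\lambda)\le w\quad\text{and}\quad\sum_iA_i(\hat\lambda)\ge(1-2\epsilon)\sum_iw_i.\tag{4}$$
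It also implies that all but a fraction $\epsilon$ of the users receive at least $(1-2\epsilon)w_i$.

For additive errors, the term $y_i/t$ is harmless. In the next statement, users whose demand is below the tolerance are switched off by a threshold of $-\infty$.

**Corollary 1.** *Let $\Delta,\delta\in(0,1)$ and $t\ge10^4K\Delta^{-2}\ln\frac{10K}{\Delta\delta}$. For every $n$ and $w$, there is a learner that, for every channel law, achieves $\max_i|A_i(\hat\lambda)-w_i|\le2\Delta$ with probability at least $1-\delta$.*

*Proof.* Appendix B.

Thus, for fixed $K$, the exponent $1/2$ considered in [1] is attained by the shares, uniformly over $n$ and the channel law. It cannot be improved, since the case $n=1$ is quantile estimation. Uniform convergence with the same truncation gives only the exponent $1/3$.

### B. Meeting Every Demand

The vector $y$ in Theorem 1 is the load carried by the tied observations. Ties do not recur in future slots, so a user whose load comes mainly from ties may be under-served. The next theorem rules this out for all users simultaneously.

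**Theorem 2.** *Let $\epsilon,\delta\in(0,1)$ and*
$$tw_{\min}\ge C\,\frac{\sqrt{nK}}{\epsilon^2}\,\ln^3\frac{10n}{\epsilon\delta w_{\min}}.$$
*There is a learner whose output, for every channel law, is $\epsilon$-fair with probability at least $1-\delta$. On this event, its utility satisfies (1).*

*Proof.* Appendix C.

The learner generates candidates by running the perturbed rule on one block of observations, augmented by a few observations from a second block. It tests the candidates on fresh data. The main step is to show that $O(\sqrt{nK})$ suitably chosen extra observations give a fair output with probability $\exp(-\tilde O(\sqrt{nK}))$.

### C. Converse Results

The first converse shows that, for fixed $K$, Theorem 1 achieves (4) with the optimal order of observations. It also applies to $\epsilon$-fairness, which implies (4).

**Theorem 3.** *Let $n\ge C$, $\epsilon\le1/32$ and $w_i=1/(2n)$ for all $i$. If a learner achieves (4) with probability at least $1/2$ for every channel law, then $tw_{\min}\ge c\ln n/\epsilon^2$.*

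The second converse shows that the perturbation cannot be dropped, even if the demands are reduced by a safety margin.

**Theorem 4.** *Let $K=2$, $m\ge2$, $n=2m+1$ and $w_i=1/(4m)$ for all $i$. There is a channel law with the following property. Let $16m\ln(10m)\le t\le m^2/80$ and $b=\alpha tw$, where $\alpha\in[1/2,1]$. Then, with probability at least $0.8$, every minimizer of (2) gives some user at least twice its demand.*

*Proofs.* Appendix D.

## IV. Conclusion

We have shown that, for i.i.d. utilities with a joint density and groups of bounded size, learning a fair TBS does not require a number of activations per user that is linear in $n$. Order $\log n/\epsilon^2$ activations are necessary and sufficient to respect all demands from above while serving nearly all of the total demand. To meet every demand from both sides, $\tilde O(\sqrt n/\epsilon^2)$ activations suffice. Closing the gap between $\log n$ and $\sqrt n$ for the two-sided problem, and finding an efficient learner for it, remain open.

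## Appendix A: Properties of the Perturbed Rule

Let $\sigma=\min_i\sigma_i$ and $\varphi=-\ln p$. The function $\varphi$ is a sum of functions of one coordinate each, and
$$|\partial_i\varphi|\le\sigma_i^{-1},\qquad0\le\partial_i^2\varphi\le\sigma_i^{-2},\qquad p(x')\ge e^{-\|x-x'\|_1/\sigma}p(x).\tag{5}$$
Define the box $\mathcal B=\{b:|b_i-t(w_i-\Delta_i/2)|\le t\Delta_i/8\text{ for all }i\}$. Its points satisfy $0\le b\le tw$. Since $\operatorname{sech}x\le2e^{-|x|}$,
$$\mathcal B\subset t\mathcal P,\qquad p(\mathcal B)\ge1-2ne^{-L}.\tag{6}$$

We use the following Chernoff bound. Suppose that $Y_1,\dots,Y_r\in[0,1]$ have conditional means, given the past, in $[g_-,g_+]$. For $\gamma\in(0,1]$ and $L>0$, with probability at least $1-2e^{-L}$,
$$(1-\gamma)rg_--L/\gamma\le\sum_kY_k\le(1+\gamma)rg_++L/\gamma.\tag{7}$$
It follows from $e^{\pm\gamma Y}\le1\pm\gamma(1\pm\gamma)Y$ and Markov's inequality.

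A *pattern* $\pi$ consists of a set $I$ of slots and sets $D_k\subset\mathsf V$, $k\in I$, with $|D_k|\ge2$. We require that, for any choice of $a_k\in D_k$, the vectors $a-a_k$ with $a\in D_k\setminus\{a_k\}$ and $k\in I$ form a basis of $\mathbb R^n$. In particular, $|I|\le n$.

There is a unique vector $\lambda_\pi$ at which, for every $k\in I$, the members of $D_k$ have equal scores in slot $k$. The pattern is *admissible* if these are highest scores. Both $\lambda_\pi$ and admissibility depend only on the observations in $I$. Define
$$T_\pi=\sum_{k\in I}\operatorname{conv}D_k,\qquad N_\pi=\sum_{k\notin I}a(\lambda_\pi,R^{(k)}).$$
The *tile* of $\pi$ is $T_\pi+N_\pi$. Every $y\in T_\pi$ satisfies
$$0\le y_i\le n,\qquad\|y\|_1\le nK.\tag{8}$$

We also allow weights $c_k>0$ on the terms of the sum in (2). The summands of the tile are then multiplied by the same weights.

**Lemma 1.** *Almost surely, the following holds for every nonempty subset of the observations and all weights. The tiles of admissible patterns have disjoint interiors and cover $(\sum_kc_k)\mathcal P$ up to a null set. If $b$ is interior to the tile of an admissible $\pi$, then $\lambda_\pi$ is the unique minimizer of (2).*

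*Proof.* The vector $\lambda_\pi$ is a linear function of the utility differences within the sets $D_k$. A difference between any other two utilities in a slot is linearly independent of these. Any additional tie at $\lambda_\pi$ is therefore a nontrivial linear equation in the observations, and has probability zero. Exclude these finitely many events.

Let $\Phi(\lambda)$ be the weighted sum of maxima in (2). Its subdifferential $\partial\Phi(\lambda)$ is the weighted sum of the convex hulls of the sets of highest score. By linear programming duality, the subdifferentials cover $(\sum c_k)\mathcal P$. There are finitely many of them, so the full-dimensional ones cover it up to a null set. If $b$ is interior to $\partial\Phi(\lambda)$, then $\lambda$ is the unique minimizer.

Suppose that $\partial\Phi(\lambda)$ is full-dimensional. Fix one maximizer in each slot, and select a basis among the differences between the other maximizers and it. This gives an admissible $\pi$ with $\lambda_\pi=\lambda$. Since there are no additional ties, every admissible $\pi$ is determined by $\lambda_\pi$, and $\partial\Phi(\lambda_\pi)$ is its tile. ∎

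When $b$ lies in such a tile, we call its pattern the *output pattern*.

**Lemma 2.** *Use unit weights. Let $g(\lambda,R)\in[0,1]$ be measurable, and let $G(\lambda)=\mathbb E\,g(\lambda,R)$. Suppose that $\max\{2K/\sigma,n/t\}\le\gamma\le1/100$. The probability that $b\in t\mathcal P$ and the output pattern violates*
$$\Big|\sum_{k\notin I}g(\hat\lambda,R^{(k)})-tG(\hat\lambda)\Big|\le3\gamma tG(\hat\lambda)+\frac L\gamma$$
*is at most $2e^{-L}$.*

*Proof.* Let $\hat\pi$ be the output pattern, $\hat y=b-N_{\hat\pi}$, and $\mathbf R$ the list of observations. By Lemma 1, for every measurable $H\ge0$,
$$\mathbb E\big[\mathbb 1_{\{b\in t\mathcal P\}}H(\hat\pi,\hat y,\mathbf R)\big]=\sum_\pi\mathbb E\Big[\mathbb 1_{\{\pi\text{ admissible}\}}\int_{T_\pi}H(\pi,y,\mathbf R)\,p(y+N_\pi)\,dy\Big].$$
Condition on $\hat\pi=\pi$, on $\hat y=y$, and on the observations in $I$. This fixes $\hat\lambda$. By the identity above, the remaining observations have density proportional to
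$$p\Big(y+\sum_{k\notin I}a(\hat\lambda,R^{(k)})\Big)$$
with respect to their original product law.

By (5), changing one observation changes this expression by a factor of at most $e^{2K/\sigma}\le e^\gamma$. The same holds after integrating out any of the other observations. Reveal the observations outside $I$ one at a time. The conditional density of each, relative to the channel law, integrates to one and varies by a factor of at most $e^\gamma$. It therefore lies in $[e^{-\gamma},e^\gamma]$.

Apply (7) with $g_\pm=e^{\pm\gamma}G(\hat\lambda)$ and $(1-\gamma)t\le r\le t$. The claim follows because $(1-\gamma)^2e^{-\gamma}\ge1-3\gamma$ and $(1+\gamma)e^\gamma\le1+3\gamma$. ∎

**Lemma 3.** *Fix observations for which Lemma 1 holds, and give each the weight $q\le\sigma/K$. For every set $J$ of slots, the probability over $b\sim p$ that there is an output pattern with $J\subset I$ is at most $(eqK/\sigma)^{|J|}$.*

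*Proof.* Raise the weights on $J$ to $W=\sigma/K$. This does not change the admissible patterns. Consider one with $J\subset I$. The points of its tile are parametrized bijectively by $(x_k)_{k\in I}$, where $x_k\in\operatorname{conv}D_k$.

With these parameters fixed, the change of weights moves each point by at most $|J|WK=|J|\sigma$ in $\ell_1$. It multiplies volume by $\prod_{k\in J}(W/q)^{|D_k|-1}\ge(W/q)^{|J|}$. By (5), the $p$-mass of the tile is multiplied by at least $(W/(eq))^{|J|}$. The new tiles have disjoint interiors, so their total mass is at most one. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

*Part (a).* Let $\gamma_i=\Delta_i/(100w_i)\in[\epsilon/100,1/100]$. Since $n\Delta\le\sum_iw_i\le K$, the assumption on $t$ gives
$$2K/\sigma\le\gamma_i,\qquad n/t\le\gamma_i,\qquad L/\gamma_i\le\gamma_itw_i.$$
Assume that $b\in\mathcal B$, and write $b=N+y$, where $N=N_{\hat\pi}$ and $y\in T_{\hat\pi}$. Then $y$ satisfies (8), and
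$$(1-63\gamma_i)w_i\le b_i/t\le(1-37\gamma_i)w_i.$$
Apply Lemma 2 with $g=a_i(\lambda,R)$. Outside an event of probability $2ne^{-L}$, for all $i$,
$$|N_i/t-A_i(\hat\lambda)|\le3\gamma_iA_i(\hat\lambda)+\gamma_iw_i.$$
Since $N_i\le b_i$, we get $(1-3\gamma_i)A_i(\hat\lambda)\le(1-36\gamma_i)w_i$, so $A_i(\hat\lambda)\le w_i$. It follows that
$$A_i(\hat\lambda)\ge\frac{b_i-y_i}{t}-4\gamma_iw_i\ge w_i-\Delta_i-\frac{y_i}t.$$

*Part (b).* Now every $\gamma_i$ equals $\gamma=\epsilon/100$, and $L/\gamma\le\gamma t$. Apply a rule attaining $U^*(w)$ to the observations. This gives a fractional schedule with load $N^0$ and total utility $V^0$. By (7), outside an event of probability $(2n+2)e^{-L}$,
$$|N^0_i-tw_i|\le2\gamma tw_i\quad\text{for all }i,\qquad V^0\ge t\,(U^*(w)-2\gamma).$$
For $b\in\mathcal B$, the vector $x=(b-(1-\epsilon)N^0)/(\epsilon t)$ then satisfies $0\le x\le w$, so $x\in\mathcal P$. In each slot, mix this schedule, with weight $1-\epsilon$, with a fixed distribution on $\mathsf V$ of mean $x$. The result has load $b$ and utility at least $(1-\epsilon)V^0$.

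A fractional schedule with load $b$ that uses only highest scores at $\hat\lambda$ has at least this utility. Its tied slots contribute at most $n\le\gamma t$. By Lemma 2 with $g=R_{a(\lambda,R)}$, its other slots contribute at most $t(U(\hat\lambda)+4\gamma)$, outside an event of probability $2e^{-L}$. Hence
$$U(\hat\lambda)\ge U^*(w)-\epsilon-7\gamma\ge U^*(w)-2\epsilon.$$
Including (6), the total failure probability is at most $(6n+4)e^{-L}\le\delta$. ∎

*Corollary 1.* Switch off the users with $w_i<\Delta$. The remaining $n'\le K/\Delta$ users, if there are any, form a homogeneous system. Apply Theorem 1(a) to it with $\Delta_i=\Delta$, so that $\epsilon\ge\Delta$. Finally, $y_i/t\le n'/t\le\Delta$. ∎

## Appendix C: Proof of Theorem 2

We use the following form of the main result of [14]. It also follows from [15].

**Spread Lemma.** *Let $X$ be a random subset of a finite set $\Omega$, with $|X|\le n$ and $\mathbb P(J\subset X)\le\rho^{|J|}$ for every $J\subset\Omega$. If $C_0\rho\ln(2n)\le q\le1$, then a $q$-random subset of $\Omega$ contains a set in the support of $X$ with probability at least $1/2$.*

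Set
$$h=\sqrt{nK},\qquad L=\ln\frac{10n}{\epsilon\delta w_{\min}},\qquad\tau=\Big\lceil\frac{C_1hL^2}{\epsilon^2w_{\min}}\Big\rceil.$$
In this appendix, $p$ and $\mathcal B$ are defined with $\tau$ in place of $t$ and with $\Delta_i=\epsilon w_i$. Then $p(\mathcal B)\ge1/2$ and $\sigma\ge C_1hL/8$. Since $1\le K\le h$, a sufficiently large $C_1$ ensures that
$$\sigma\ge K\max\{1,4eC_0L\},\qquad\frac{nK}\sigma\le h,\qquad v:=\sum_i\frac{\tau w_i}{\sigma_i^2}\le\frac{64n}{C_1h}\le h.\tag{9}$$
Let $\bar w=(1-\epsilon/2)w$, and define the target set
$$\mathcal G=\{\lambda:|A_i(\lambda)-\bar w_i|\le\epsilon w_i/4\text{ for all }i\}.$$

Given two blocks of $20\tau$ observations each, generate a *candidate* as follows.

1. Choose $j_1\in\{0,\dots,20\tau\}$ and $j_2\in\{0,\dots,n\}$ uniformly and independently. Note that $\tau\ge n$, because $w_{\min}\le K/n$.
2. Take the first $j_1$ observations of the first block and a uniformly random $j_2$-subset of the second.
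3. Run the perturbed rule on these observations with density $p$.

**Lemma 4.** *With probability at least $1/4$ over the two blocks, the conditional probability that a candidate lies in $\mathcal G$ is at least $e^{-C_2hL}$.*

*Proof.* We realize the blocks as random subsets of a much larger sample, which is used only in the analysis.

**Step 1: An auxiliary sample.** Draw $M\ge\tau$ observations and let $q=\tau/M$. For a fixed pattern, given its observations in $I$, coordinate $i$ of $N_\pi$ is binomial with parameters $M-|I|$ and $A_i(\lambda_\pi)$. The number of patterns is polynomial in $M$. By Hoeffding's inequality and (8), for large $M$ the following holds with probability at least $0.95$: every point $x$ of every tile satisfies
$$|x_i/M-A_i(\lambda_\pi)|\le\epsilon w_i/8\quad\text{for all }i.$$
Fix such a sample for which Lemma 1 also holds.

Give every observation the weight $q$. An admissible pattern is then output with probability
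$$Q(\pi)=p(qT_\pi+\bar N_\pi),\qquad\bar N_\pi=qN_\pi.$$
Call an admissible pattern *good* if this weighted tile meets $\mathcal B$. A good pattern has $\lambda_\pi\in\mathcal G$ and $\bar N_\pi\le\tau w$. The good patterns have total mass at least $p(\mathcal B)\ge1/2$. Let $\nu\le2Q$ be the restriction of $Q$ to them, normalized to a probability distribution. By (5), (8) and (9),
$$\nu(\pi)\le2e^hq^n\operatorname{vol}(T_\pi)\,p(\bar N_\pi).\tag{10}$$

For $I\subset Z\subset[M]$, let $N_\pi(Z)=\sum_{k\in Z\setminus I}a(\lambda_\pi,R^{(k)})$. Define
$$\mu(Z)=\sum_{\pi\text{ good},\ I\subset Z}p\big(T_\pi+N_\pi(Z)\big).$$
By Lemma 1, the perturbed rule run on $Z$ with unit weights outputs a vector in $\mathcal G$ with probability at least $\mu(Z)$.

**Step 2: Planting a good pattern.** Draw $\pi\sim\nu$, with slot set $I$, and independently draw a $q$-random subset $S\subset[M]$. We show that
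$$\mathbb P\big(\mu(S\cup I)\ge e^{-46h}\big)\ge0.9.\tag{11}$$

Given $\pi$, the vector $N=N_\pi(S\cup I)$ is a sum of independent terms. It has mean $\bar N_\pi$, and $\operatorname{Var}N_i\le\tau w_i$. Each virtual user has at most $K$ members, so (5) and the Cauchy–Schwarz inequality give
$$\operatorname{Var}\big(\nabla\varphi(\bar N_\pi)\cdot N\big)\le K\sum_i\frac{\bar N_{\pi,i}}{\sigma_i^2}\le Kv.$$
Taylor's theorem and (5) now give
$$\mathbb E\,|\varphi(N)-\varphi(\bar N_\pi)|\le\sqrt{Kv}+v/2\le2h.$$
Hence the event $\mathcal E=\{p(N)\ge e^{-40h}p(\bar N_\pi)\}$ has probability at least $0.95$. This event depends only on $\pi$ and $S\cup I$.

On $\mathcal E$, we have $p(T_\pi+N)\ge e^{-41h}\operatorname{vol}(T_\pi)\,p(\bar N_\pi)$. Combining this with (10) and $|I|\le n$ gives
$$\nu(\pi)\,q^{-|I|}\le2e^{42h}\,p(T_\pi+N).\tag{12}$$
For $Z\supset I$, the probability of drawing $\pi$ and obtaining $S\cup I=Z$ equals $\nu(\pi)q^{-|I|}\,\mathbb P(S=Z)$. Summing (12) over $\pi$ and $Z$, we obtain
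$$\mathbb P\big(\mathcal E,\ \mu(S\cup I)<e^{-46h}\big)\le\sum_{Z:\,\mu(Z)<e^{-46h}}\mathbb P(S=Z)\,2e^{42h}\mu(Z)\le2e^{-4h}<0.05.$$
This proves (11).

**Step 3: Few planted observations are needed.** Let $\ell=\lceil47h\rceil$. Call a set $X\subset[M]\setminus S$ *useful for $S$* if
$$|X|\le\min\{\ell,n\}\quad\text{and}\quad\mu(S\cup X)\ge e^{-48h}(n+1)^{-\ell}.$$
We claim that $I$ contains a useful set whenever $\mu(S\cup I)\ge e^{-46h}$.

Run the perturbed rule on $S\cup I$ with unit weights, and let $I'$ be the slot set of its output pattern. By Lemma 3 and (9),
$$\mathbb P(|I'\cap I|\ge\ell)\le\binom n\ell\Big(\frac{eK}\sigma\Big)^\ell\le\Big(\frac{e^2h}\ell\Big)^\ell\le e^{-\ell}\le\tfrac12e^{-46h}.$$
So the good patterns with $|I'\cap I|<\ell$ have mass at least $\frac12e^{-46h}$. Group them according to $X=I'\setminus S\subset I$. There are at most $(n+1)^\ell$ groups, so one of them has mass at least $e^{-47h}(n+1)^{-\ell}$.

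For this $X$, delete the observations in $I\setminus(S\cup X)$. Every pattern of the group remains admissible, and its tile is translated by at most $nK$ in $\ell_1$. By (5) and (9), its mass decreases by a factor of at most $e^h$. Thus $X$ is useful.

**Step 4: Removing the planting.** By (11), Step 3 and Markov's inequality, with probability at least $0.8$ the set $S$ satisfies
$$\nu(I\text{ contains a set useful for }S)\ge1/2.$$
Fix such an $S$, and condition $\nu$ on this event. The resulting law is at most $4Q$. Lemma 3 with weight $q$ therefore gives, for every nonempty $J$,
$$\mathbb P(J\subset I\setminus S)\le4(eqK/\sigma)^{|J|}\le(4eqK/\sigma)^{|J|}.$$
By (9), the Spread Lemma applies to $I\setminus S$ with $\rho=4eqK/\sigma$. Hence a $q$-random subset $S'$ of $[M]\setminus S$ contains a useful set with probability at least $1/2$.

Both $S$ and $S'$ have expected size at most $\tau$, so each exceeds $20\tau$ with probability at most $0.05$. Averaging also over the auxiliary sample, with probability at least $0.95\,(0.8\cdot0.5-0.1)>1/4$ both sets have size at most $20\tau$ and $S'$ contains a useful set $X$.

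The index sets $S$ and $S'$ are disjoint and independent of the observations. List the observations of each set in order, and truncate the list or pad it with fresh observations to length $20\tau$. This produces two independent i.i.d. blocks. On the event above, a candidate uses exactly $S\cup X$ with probability at least $(20\tau+1)^{-\ell-2}$. It then lies in $\mathcal G$ with probability at least $\mu(S\cup X)$. Since $\ln(20\tau+1)=O(L)$, the product of these bounds is at least $e^{-C_2hL}$. ∎

**The learner.** Take $\lceil4L\rceil$ independent pairs of blocks, and generate $\lceil Le^{C_2hL}\rceil$ candidates from each pair. By Lemma 4, the resulting list meets $\mathcal G$ with probability at least $1-2e^{-L}$.

Let $L'$ be $L$ plus the logarithm of the length of the list, so that $L'=O(hL)$. Let $\gamma=\epsilon/100$. Compute the empirical shares $\hat A(\lambda)$ of every candidate on $\lceil L'/(\gamma^2w_{\min})\rceil$ fresh observations. Output the first candidate satisfying
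$$|\hat A_i(\lambda)-\bar w_i|\le3\epsilon w_i/8\quad\text{for all }i,$$
or $0$ if there is none.

By (7) and a union bound, with probability at least $1-2ne^{-L}$ all candidates and users satisfy
$$|\hat A_i-A_i|\le\gamma A_i+\gamma w_i.$$
On this event, every candidate in $\mathcal G$ passes the test. Conversely, a candidate that passes has $(1-\gamma)A_i\le(1-\epsilon/8+\gamma)w_i$, so $A_i\le w_i$. It follows that $A_i\ge\hat A_i-2\gamma w_i\ge(1-\epsilon)w_i$.

The output is therefore $\epsilon$-fair, except with probability at most $(2n+2)e^{-L}\le\delta$. The learner uses $O\big(hL^3/(\epsilon^2w_{\min})\big)$ observations. ∎

## Appendix D: Proofs of Theorems 3 and 4

In both proofs, we call $z_i=-\lambda_i$ the *price* of user $i$.

*Theorem 3.* Draw independent uniform signs $\theta_1,\dots,\theta_n$. In each slot, choose a user $i$ uniformly. The utility of $\{i\}$ is uniform on $[4,5]$ with probability $\frac12+8\epsilon\theta_i$, and uniform on $[3,4]$ otherwise. All other nonempty groups have independent utilities, uniform on $[0,1]$.

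Suppose that (4) holds. No price is negative, since otherwise no slot would be idle and $\sum_iA_i\ge1$. No price is at most $1$, since that user would have share at least $1/n$. Hence only the chosen singleton is ever activated.

Let $F=\{i:z_i<4\}$. Every $i\in F$ has $\theta_i=-1$, since otherwise $A_i>w_i$. A user outside $F$ with $\theta_i=-1$ has $A_i\le(1-16\epsilon)w_i$, so by (4) there are at most $n/8$ such users. With probability $1-o(1)$, at least $3n/8$ signs are negative, and in that case (4) requires $|F|\ge n/4$.

Given the observations, the signs are independent. Let $\Lambda_i$ be the log-likelihood ratio of $\theta_i=-1$ against $\theta_i=1$. Given the signs, it is a sum of $t$ independent terms whose means and variances are $O(\epsilon^2/n)$. Thus $\mathbb E|\Lambda_i|=O(x+\sqrt x)$, where $x=\epsilon^2t/n$.

Suppose that $x\le2c\ln n$, with $c$ small and $n$ large. Then $\mathbb P(\Lambda_i>\frac12\ln n)\le1/80$. So, with probability at least $0.9$, all but $n/8$ users have posterior probability at least $1/(1+\sqrt n)$ of a positive sign. The set $F$ is determined by the observations and the learner's randomness. The probability of (4) is therefore at most
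$$0.1+o(1)+\Big(1-\frac1{1+\sqrt n}\Big)^{n/8}<\frac12.$$
Hence the learner fails the requirement for some choice of signs. ∎

*Theorem 4.* Label the users $0$ and $j,j'$ for $j\in[m]$. Each slot has a uniform index $j\in[m]$ and is of one of two kinds.

- With probability $1-1/m$, it is *ordinary*, and $\{j,j'\}$ has base utility $10$.
- With probability $1/m$, it is *rare*. One of $\{0,j\}$ and $\{0,j'\}$, chosen by a fair coin, has base utility $22$, and the other has base utility $18$.

All other nonempty groups in the slot are called *minor* and have base utility $0$. Add independent noise, uniform on $[0,0.1]$, to the utility of every nonempty group.

Every coordinate of $b$ equals some $\beta\in[t/(8m),t/(4m)]$, and $\beta>1$. By a Chernoff bound, every index has more than $\beta$ ordinary slots, except with probability at most $me^{-t/(16m)}\le0.1$. Call a rare slot *repeated* if another rare slot has the same index. The expected number of repeated slots is at most $t^2/m^3$. So there are fewer than $\beta$ of them, except with probability at most $8t/m^2\le0.1$.

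Assume both events. Fix any minimizer of (2), and a fractional schedule with load $b$ that uses only highest scores.

All prices are nonnegative, since otherwise the total load would be at least $t>n\beta$. Minor groups therefore have score at most $0.1$. Next, for every $j$,
$$9.9\le z_j+z_{j'}\le10.1.$$
If the lower bound failed, all ordinary slots of index $j$ would serve $j$, giving load more than $\beta$. If the upper bound failed, the dearer of $j,j'$ could be served only in rare slots of index $j$, and there are fewer than $\beta$ of these.

We claim that $z_0\le16$. Suppose not, and consider an index $j$ with exactly one rare slot.

- If $z_j$ and $z_{j'}$ both exceed $0.1$, neither user is served through a minor group. Their loads are equal, so the rare slot gives equal weight to $\{0,j\}$ and $\{0,j'\}$. The two scores sum to less than $40.2-32-9.9<0$, so this weight is zero.
- If, say, $z_{j'}\le0.1$, then $z_j\ge9.8$, and $j$ is served only through $\{j,j'\}$. Equality of the loads then leaves no weight for $\{0,j'\}$.

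User $0$ is therefore served only in repeated slots. Its load is less than $\beta$, a contradiction.

Finally, consider a fresh rare slot. With probability $1/2$, the utility $22$ goes to the group containing the cheaper of $j,j'$. Its score is then at least $22-16-5.05>0.1$, so user $0$ is activated. Hence $A_0\ge1/(2m)=2w_0$. ∎
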